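# On the Best Working Set for Constraint-Reduced Affine Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a linear program in dual standard form, with $m$ variables and $n$ inequality constraints. Constraint-reduced interior-point methods compute their search direction from a small working set of constraints, and this direction is usually regarded as a cheap substitute for the full one. We ask how good the reduced affine-scaling direction is when the working set is the best possible. Assume that the constraint matrix has full rank, that the objective is nonzero, and that an optimal solution exists. We prove that at every strictly feasible point there is a working set of $\mathcal O(m\min\{\log 2n,\,m^2\})$ constraints whose unit Dikin step satisfies all $n$ constraints and closes at least the fraction $1/\sqrt{2m-1}$ of the optimality gap. No constraint is reweighted or shifted, and the point need not be near the central path. The fraction cannot be raised above $1/\sqrt m$. With the best working sets and a fixed radius below one, the worst-case number of steps needed to reduce the gap by a factor $\varepsilon$ is $\Theta(\sqrt m\log(1/\varepsilon))$, whatever the value of $n$.

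These results describe what constraint selection can achieve; they do not give a faster solver. Our construction of the working set uses an optimal solution, and we show that any rule with the same guarantee solves a linear feasibility problem in one step.

## 1 Introduction

We study the dual member of the standard pair of linear programs

$$\min\{c^{\mathrm T}x \mid Ax=b,\ x\ge0\}\qquad\text{and}\qquad \max\{b^{\mathrm T}y\mid A^{\mathrm T}y\le c\},\tag{1}$$

where $A$ is $m\times n$ and $n$ may be much larger than $m$. At a point $y$ with slack $s:=c-A^{\mathrm T}y>0$, and with $S:=\operatorname{diag}(s)$, Dikin's affine-scaling method [Dik67] maximizes the objective over the ellipsoid $\|S^{-1}A^{\mathrm T}\Delta y\|\le1$. A constraint-reduced method keeps only the columns of $A$ in a working set $Q$. This lowers the cost of forming the normal matrix from $\mathcal O(nm^2)$ to $\mathcal O(|Q|m^2)$.

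Our starting point is a detail in the experiments of Winternitz, Nicholls, Tits and O'Leary [WNTO12]. Their Tables 2 and 3 include a long-step dual affine-scaling method, run with and without constraint reduction. On each of the seven test problems, the reduced version takes *fewer* iterations. On `rail507`, for instance, it takes 31 instead of 64. On a Chebyshev approximation problem it takes 57, while the unreduced version has not finished after 200. Those authors note that a reduced step may be better than a full one, but also that taking it without an acceptability test might rule out polynomial bounds. This suggests a question that seems not to have been asked:

> *If the only freedom left to affine scaling is the choice of the constraints it ignores, how much progress can it be sure to make, and how many constraints must it keep?*

The obvious choices guarantee nothing. The full set, or any set that contains the nearest constraints, can give arbitrarily little progress (Proposition 4.5). So can an optimal basis. For example, maximize $2y_1+y_2$ subject to $y_1\le1$, $y_2\le1$ and $2y_1-3y_2\le\eta$, with $\eta>0$ small. At $y=0$ the optimal basis gives the direction $(2,1)$, which the third constraint blocks at step length $\eta$. On the other hand, the question would be trivial if the constraints could be reweighted at will. Weights formed from a nondegenerate primal solution produce a direction that points at the dual solution.

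Constraint reduction goes back at least to the build-up method of Dantzig and Ye [DY91] and the active-set method of Tone [Ton93]. For a path-following method that adds and deletes constraints, den Hertog *et al.* [dHRT94] obtained an $\mathcal O(\sqrt q\log(1/\varepsilon))$ iteration bound. Here $q$ is the size of the largest working set encountered, for which no bound better than $n$ is given. The primal-dual methods of [TAW06, WNTO12, LT19] keep the nearest constraints and do not backtrack. They come with convergence theorems, under nondegeneracy assumptions, rather than iteration bounds.

Unreduced affine scaling can be very slow near the boundary [MS89]. The polynomial variants in [MAR90, JRT96, RS14] work near the central path, and their bounds grow with $n$. Bounds governed by $m$ have been obtained by changing the barrier. The universal barrier gives $\mathcal O(\sqrt m\log(1/\varepsilon))$ iterations from a centered point [NN94]. The efficiently computable weights of Lee and Sidford [LS19] achieve this up to a factor polylogarithmic in $n$; see also [BLSS20].

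The closest guarantees that hold at *every* point concern circuit directions. Wallacher's minimum-ratio circuit closes $1/n$ of the gap [MS00], and a conformal decomposition shows that some circuit closes $1/m$ of it [DHL15]. As in the present paper, these directions are defined by auxiliary optimization problems. See [DKK26] for recent work.

Our main result is that constraint selection alone attains the rate $1/\sqrt m$, at every strictly feasible point and with no factor depending on $n$. Under Assumptions 1 and 2 below (full rank, $b\neq0$, and solvability), some working set of size at most

$$q(m,n):=\min\{\,6m(m+1)^2,\ 14m\log_2(2n)\,\}\tag{2}$$

has a unit Dikin step that is feasible for (1) and closes $1/\sqrt{2m-1}$ of the gap (Theorem 4.1). This fraction is optimal to within a factor $\sqrt2$. For the reduced primal-dual direction of [WNTO12], the fraction is $1/\sqrt{\kappa(2m-1)}$, where $\kappa$ is the ratio of the largest to the smallest product $x_is_i$. This order is also optimal. A by-product is a Helly-type theorem for least-squares solutions of inconsistent inequalities (Corollary 4.3). The selection itself is necessarily expensive (Proposition 4.6).

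The main difficulty is that an omitted constraint may be arbitrarily close to $y$, and hence arbitrarily sensitive to the direction. Approximating a good direction is therefore not enough. We first add constraints in batches of $\mathcal O(m)$, each batch halving the distance between the reduced direction and a direction known to be safe. We then close the remaining distance exactly, by a process that both adds and deletes constraints. That process loses a large factor, but a logarithmic number of batches pays for the loss in advance.

We write $\|\cdot\|$ for the 2-norm, $e$ for a vector of ones, $[t]_+:=\max\{t,0\}$, and $\mathbf n:=\{1,\dots,n\}$. A subscript $T\subseteq\mathbf n$ selects columns of a matrix or entries of a vector. The feasible, strictly feasible and optimal sets of the dual problem are $F$, $F^o$ and $F^*$, and $\operatorname{gap}(y)$ is the optimal value minus $b^{\mathrm T}y$. For an $m\times n$ matrix $G$ with columns $g_j$, let

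$$H_T:=G_TG_T^{\mathrm T},\qquad f_T(v):=\|G_T^{\mathrm T}v\|^2,\qquad \lambda_T(g):=\min\{\|\alpha\|^2\mid G_T\alpha=g\}.$$

If $g$ is in the range of $G_T$, then $\lambda_T(g)=g^{\mathrm T}H_T^{-1}g$, the inverse being taken on that range. Otherwise $\lambda_T(g):=\infty$. Enlarging $T$ cannot increase $\lambda_T$, and when $\lambda_T(g)$ is finite,

$$(g^{\mathrm T}v)^2\le\lambda_T(g)\,f_T(v)\qquad\text{for all }v.\tag{3}$$

We say that $T$ *covers* $j$ if $\lambda_T(g_j)\le1$. Every set covers its own members.

The first lemma is the known existence of small volumetric spanners [HK16]. We recall the determinant argument of [BMV23].

**Lemma 1.1.** *Every $P\subseteq\mathbf n$ has a subset of at most $2m-1$ indices that covers all of $P$.*

*Proof.* Work in the span of $\{g_j\}_{j\in P}$, of dimension $d\le m$. The cases $d=0$ and $|P|\le 2d-1$ are trivial. Otherwise, let $T\subseteq P$ maximize $\det H_T$ subject to $|T|=2d-1$, and fix $j\in P\setminus T$. Put $M:=H_{T\cup\{j\}}$. The $2d$ numbers $\sigma_i:=g_i^{\mathrm T}M^{-1}g_i$, $i\in T\cup\{j\}$, sum to $d$. Deleting $i$ multiplies $\det M$ by $1-\sigma_i$, so $\sigma_j$ is the smallest of them and $\sigma_j\le1/2$. Since $\sigma_j=\lambda_T(g_j)/(1+\lambda_T(g_j))$, the claim follows. □

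Section 2 defines the iteration and the selection rule, and section 3 analyzes the rule. Section 4 derives the convergence rate and the lower bounds, and section 5 concludes. One lemma is proved in the appendix.

## 2 A Constraint-Reduced Affine-Scaling Algorithm

### 2.1 The reduced Dikin step

Two assumptions are in force throughout.

**Assumption 1.** *$A$ has full row rank and $b\ne0$.*

**Assumption 2.** *$F^o$ and $F^*$ are nonempty.*

A *working set* is a set $Q\subseteq\mathbf n$ with $\operatorname{rank}A_Q=m$.

**Iteration rAS.**

*Parameter.* $r\in(0,1)$.

*Data.* $y\in F^o$ and $s:=c-A^{\mathrm T}y$.

*Step 1.* Choose $Q$ by Rule 2.1 below, with $G:=AS^{-1}$.

*Step 2.* Solve $A_QS_Q^{-2}A_Q^{\mathrm T}d=b$ and set $\Delta y:=d/\sqrt{b^{\mathrm T}d}$.

*Step 3.* Set $y^+:=y+r\Delta y$. □

The vector $\Delta y$ is the *unit Dikin step* for $Q$. It maximizes $b^{\mathrm T}\Delta y$ subject to $\|S_Q^{-1}A_Q^{\mathrm T}\Delta y\|\le1$. Once $Q$ has been chosen, there is no centering term, no line search and no backtracking.

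### 2.2 A constraint selection mechanism

The rule operates on a normalized problem. Let $G$ be an $m\times n$ matrix of rank $m$, let $b\ne0$, and suppose that

$$\nu:=\max\{b^{\mathrm T}v\mid G^{\mathrm T}v\le e\}\tag{4}$$

is finite. Then $\nu>0$. Let $\mathcal H:=\{v\mid b^{\mathrm T}v=\nu\}$. If $\operatorname{rank}G_Q=m$, then $f_Q$ has a unique minimizer on $\mathcal H$, namely

$$v_Q=\frac{\nu\,H_Q^{-1}b}{b^{\mathrm T}H_Q^{-1}b},\qquad\text{with}\quad f_Q(v_Q)=\frac{\nu^2}{b^{\mathrm T}H_Q^{-1}b}.\tag{5}$$

Thus $v_Q$ is the reduced direction, scaled so as to gain $\nu$. Since $H_Qv_Q$ is a multiple of $b$,

$$h^{\mathrm T}H_Qv_Q=0\qquad\text{whenever } b^{\mathrm T}h=0.\tag{6}$$

**Definition 2.1.** A pair $(Q,v)$ is *admissible* if $\operatorname{rank}G_Q=m$, $v\in\mathcal H$, and $g_j^{\mathrm T}v\le0$ for every $j$ not covered by $Q$. Its *excess* is

$$\delta(Q,v):=f_Q(v)-f_Q(v_Q)=f_Q(v-v_Q).$$

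In an admissible pair, each constraint is either controlled by the working set through (3), or is not approached along $v$.

**Definition 2.2.** A *retention scheme with parameters $(q,\Gamma)$* receives distinct indices $j_1,j_2,\dots$ from $\mathbf n$, one at a time. Starting from $R_0=\emptyset$, it maintains sets $R_t\subseteq R_{t-1}\cup\{j_t\}$ such that, for every input sequence,

$$|R_t|\le q\qquad\text{and}\qquad\lambda_{R_t}(g_{j_i})\le\Gamma\quad\text{for all } i\le t.$$

A deleted index is never taken back. This is essential in Lemma 3.3.

**Rule 2.1.** *Of the two retention schemes in Lemma 3.4, use the first if $6m(m+1)^2\le14m\log_2(2n)$, and the second otherwise. Let $(q,\Gamma)$ be its parameters.*

1. *(Start.) Let $v$ be an optimal vertex of (4). Let $Q$ be the set obtained from Lemma 1.1 with $P:=\{j\mid g_j^{\mathrm T}v>0\}$.*
2. *(Build up.) Replace $(Q,v)$ by the pair $(Q^+,v^+)$ of Lemma 3.2. Do this $N:=\lceil\log_4(2m\Gamma)\rceil$ times.*
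3. *(Build up and down.) Return the set $Q'$ of Lemma 3.3.*

## 3 Analysis of the Selection Rule

We treat the three steps in order.

**Lemma 3.1.** *The pair $(Q,v)$ produced by Step 1 of Rule 2.1 is admissible. Moreover, $|Q|\le2m-1$, $f_Q(v)\le2m-1$, and $f_Q\ge1$ on $\mathcal H$.*

*Proof.* Because $G$ has rank $m$, problem (4) has an optimal vertex. At that vertex, $m$ constraints with linearly independent $g_j$ are active. They belong to $P$ and so are covered by $Q$, which gives $\operatorname{rank}G_Q=m$. Indices outside $P$ satisfy $g_j^{\mathrm T}v\le0$, so the pair is admissible. Each $j\in Q$ has $0<g_j^{\mathrm T}v\le1$, whence $f_Q(v)\le|Q|\le2m-1$.

By duality there is $\pi\ge0$, supported on the active constraints, with $G\pi=b$ and $e^{\mathrm T}\pi=\nu$. For $u\in\mathcal H$, inequality (3) gives

$$\nu=\sum_j\pi_j\,g_j^{\mathrm T}u\le\nu\sqrt{f_Q(u)}.\qquad\square$$

The next lemma reduces the excess by a constant factor with $\mathcal O(m)$ new constraints. It solves a weighted one-sided least-squares problem and then rounds the weights to zero or one. The rounding costs nothing in the bound on $f_Q(v)$.

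**Lemma 3.2.** *If $(Q,v)$ is admissible, there is an admissible pair $(Q^+,v^+)$ with $Q\subseteq Q^+$ and*

$$|Q^+|\le|Q|+6m,\qquad f_{Q^+}(v^+)\le f_Q(v),\qquad\delta(Q^+,v^+)\le\tfrac14\,\delta(Q,v).$$

*Proof.* Let $U$ be the set of indices not covered by $Q$. Then $U\cap Q=\emptyset$, and $g_j^{\mathrm T}v\le0$ for $j\in U$. Consider

$$L(u,w):=f_Q(u)+\sum_{j\in U}w_j\,[g_j^{\mathrm T}u]_+^2,\qquad u\in\mathcal H,\quad w\in[0,1]^U,\quad e^{\mathrm T}w\le3m.$$

This function is convex and coercive in $u$, and affine in $w$, which ranges over a polytope. It therefore has a saddle point $(v^+,w)$, minimizing in $u$ and maximizing in $w$. Put

$$\ell_j:=[g_j^{\mathrm T}v^+]_+,\qquad\rho:=\sum_{j\in U}w_j\ell_j^2 .$$

Minimality in $u$ gives, for some scalar $\alpha$,

$$H_Qv^++\sum_{j\in U}w_j\ell_jg_j=\alpha b.\tag{7}$$

Let $\theta$ be the $(3m+1)$st largest of the $\ell_j$, or $\theta:=0$ if $|U|\le3m$. Since $w$ maximizes $\sum_j w_j\ell_j^2$,

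$$w_j=1\ \text{ if }\ell_j>\theta,\qquad w_j=0\ \text{ if }\ell_j<\theta,\qquad\rho\ge3m\theta^2.\tag{8}$$

We now modify $w$, preserving (7), (8), the value of $\rho$ and the bound $e^{\mathrm T}w\le3m$. First, set $w_j:=0$ wherever $\ell_j=0$. Next, if $\theta>0$, let $T:=\{j\in U\mid\ell_j=\theta\}$ and replace $w_T$ by a vertex of

$$\{w'\in[0,1]^T\mid G_Tw'=G_Tw_T\}.$$

On this polytope $e^{\mathrm T}w'=\theta^{-1}(v^+)^{\mathrm T}G_Tw'$ is constant, so the listed properties are preserved. After these changes, at most $m$ entries of $w$ lie strictly between $0$ and $1$. Hence the support $J_1$ of $w$ has at most $4m$ elements.

Let $J_2$ be the set given by Lemma 1.1 for $\{j\in U\mid0<\ell_j\le\theta\}$. Define $J:=J_1\cup J_2$ and $Q^+:=Q\cup J$, so that $|J|\le6m$. The set $Q^+$ covers every index outside $U$. It also covers every $j\in U$ with $\ell_j>0$, through $J_1$ if $\ell_j>\theta$ and through $J_2$ otherwise. Thus $(Q^+,v^+)$ is admissible.

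Every $j\in J$ has $g_j^{\mathrm T}v^+=\ell_j>0$. At most $m+(2m-1)$ members of $J$ have $w_j<1$, and each of those has $\ell_j\le\theta$. By (8),

$$\sum_{j\in J}(1-w_j)\ell_j^2\le3m\theta^2\le\rho,\qquad\text{and hence}\qquad f_J(v^+)\le2\rho.\tag{9}$$

Write $\langle u,u'\rangle:=u^{\mathrm T}H_Qu'$. Multiplying (7) by $v-v^+$, which is orthogonal to $b$, gives

$$\langle v^+,v-v^+\rangle=\sum_{j\in J_1}w_j\ell_j\,(\ell_j-g_j^{\mathrm T}v)\ge\rho.\tag{10}$$

From (9) and (10),

$$f_Q(v)=f_Q(v^+)+2\langle v^+,v-v^+\rangle+f_Q(v-v^+)\ge f_Q(v^+)+2\rho\ge f_{Q^+}(v^+).$$

It remains to bound the new excess. By (10), (6) and the inequality $\langle u,u'\rangle\le\frac14 f_Q(u+u')$,

$$\rho\le\langle v^+-v_Q,\ v-v^+\rangle\le\tfrac14 f_Q(v-v_Q)=\tfrac14\,\delta(Q,v).\tag{11}$$

Equation (7) can be rewritten as

$$H_{Q^+}v^+=\alpha b+\sum_{j\in J}(1-w_j)\ell_jg_j .$$

Let $h:=v^+-v_{Q^+}$. Using (6) for $Q^+$, then the Cauchy–Schwarz inequality and (9), we obtain

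$$f_{Q^+}(h)=h^{\mathrm T}H_{Q^+}v^+=\sum_{j\in J}(1-w_j)\ell_j\,g_j^{\mathrm T}h\le\sqrt{\rho}\,\sqrt{f_{Q^+}(h)}.$$

So $\delta(Q^+,v^+)=f_{Q^+}(h)\le\rho$, and (11) completes the proof. □

A small excess does not by itself make $v_Q$ safe, since the norms of the uncovered $g_j$ are not bounded. The next lemma moves the rest of the way. Each constraint that it adds has zero residual at the moment of entry.

**Lemma 3.3.** *Suppose that a retention scheme with parameters $(q,\Gamma)$ is available. Let $(Q,v)$ be admissible, with $\Gamma\,\delta(Q,v)\le f_Q(v_Q)$. Then there is $Q'\supseteq Q$ with $|Q'|\le|Q|+q$ and*

$$\max_{j\in\mathbf n}g_j^{\mathrm T}v_{Q'}\le\sqrt{f_{Q'}(v_{Q'})}\le\sqrt{f_Q(v)}.$$

*Proof.* Let $U_0$ be the set of indices not covered by $Q$, and let $u^0:=v$. We feed indices $j_1,j_2,\dots$ of $U_0$ to the retention scheme. With $Q_t:=Q\cup R_t$ and $U_t:=U_0\setminus\{j_1,\dots,j_t\}$, we maintain a point $u^t\in\mathcal H$ such that

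$$g_j^{\mathrm T}u^t\le0\ \text{ for all }j\in U_t,\qquad f_{Q_t}(u^t)\le f_Q(v).\tag{12}$$

This holds for $t=0$.

If $g_j^{\mathrm T}v_{Q_t}\le0$ for all $j\in U_t$, stop and set $Q':=Q_t$. Otherwise, move from $u^t$ toward $v_{Q_t}$. Let $u^{t+1}$ be the last point of this segment at which $g_j^{\mathrm T}u\le0$ for all $j\in U_t$. Choose $j_{t+1}\in U_t$ with $g_{j_{t+1}}^{\mathrm T}u^{t+1}=0$, and feed it to the scheme. Since $R_{t+1}\subseteq R_t\cup\{j_{t+1}\}$,

$$f_{Q_{t+1}}(u^{t+1})\le f_{Q_t}(u^{t+1})\le f_{Q_t}(u^t).$$

The second inequality holds because $v_{Q_t}$ minimizes the convex function $f_{Q_t}$ on $\mathcal H$. So (12) persists. As $U_t$ shrinks at each stage, the process stops at some $t\le n$.

Write $v':=v_{Q'}$ and $R:=R_t$. By (12),

$$f_Q(v')+f_R(v')=f_{Q'}(v')\le f_Q(v).$$

This proves the second asserted inequality. Since $f_Q(v')\ge f_Q(v_Q)$, it also shows that $f_R(v')\le\delta(Q,v)$.

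For the first asserted inequality, there are three cases.

- If $j$ is covered by $Q$, then $(g_j^{\mathrm T}v')^2\le f_Q(v')\le f_{Q'}(v')$ by (3).
- If $j\in U_t$, then $g_j^{\mathrm T}v'\le0$.
- If $j$ was fed to the scheme, then (3) gives
$$(g_j^{\mathrm T}v')^2\le\Gamma f_R(v')\le\Gamma\,\delta(Q,v)\le f_Q(v_Q)\le f_{Q'}(v').\qquad\square$$

Only $\log\Gamma$ enters the number of rounds in Rule 2.1, so very crude retention schemes suffice. The following lemma is proved in the appendix.

**Lemma 3.4.** *There are retention schemes with parameters*

(i) $q=m$ *and* $\Gamma=4^{m(m+1)}$;

(ii) $q=2m(1+\log_2n)$ *and* $\Gamma=n^3$.

**Theorem 3.5.** *Let $G$ have rank $m$, let $b\ne0$, and let the value of (4) be finite. Then Rule 2.1 returns a set $Q$ with $\operatorname{rank}G_Q=m$, $|Q|\le q(m,n)$, and*

$$\max_{j\in\mathbf n}g_j^{\mathrm T}v_Q\le\sqrt{f_Q(v_Q)}\le\sqrt{2m-1}.\tag{13}$$

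*Proof.* By Lemma 3.1, the excess after Step 1 is less than $2m$. By Lemma 3.2, Step 2 ends with an admissible pair $(Q,v)$ such that

$$f_Q(v)\le2m-1,\qquad\delta(Q,v)\le2m\,4^{-N}\le1/\Gamma .$$

The working set has only grown, so $f_Q(v_Q)\ge1$ by Lemma 3.1. Hence Lemma 3.3 applies and gives (13).

The returned set has at most $2m+6mN+q$ elements. For scheme (i), the inequality $2m\le4^m$ gives $N\le m^2+2m$, and the size is at most

$$6m^3+12m^2+3m\le6m(m+1)^2 .$$

For scheme (ii), the inequality $m\le n$ gives $N\le2\log_2n+\frac32$, and the size is at most

$$14m\log_2n+13m\le14m\log_2(2n).\qquad\square$$

## 4 Rate of Convergence

### 4.1 Progress with the best working set

Given $x>0$, with $X:=\operatorname{diag}(x)$, the reduced primal-dual affine-scaling direction of [WNTO12, (64a)] solves

$$A_QS_Q^{-1}X_QA_Q^{\mathrm T}\,\Delta y^{\mathrm a}=b.\tag{14}$$

The direction of Iteration rAS is the case $x=S^{-1}e$. We treat both at once, setting

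$$\kappa:=\frac{\max_ix_is_i}{\min_ix_is_i}.$$

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold. For every $y\in F^o$ and $x>0$, there are a working set $Q$ with $|Q|\le q(m,n)$ and a positive multiple $\Delta y$ of the solution of (14) such that*

$$y+\Delta y\in F\qquad\text{and}\qquad b^{\mathrm T}\Delta y\ge\frac{\operatorname{gap}(y)}{\sqrt{\kappa\,(2m-1)}}.$$

*If $x=S^{-1}e$, then $\kappa=1$, and $Q$ and $\Delta y$ may be taken to be the working set and the unit Dikin step of Iteration rAS.*

*Proof.* Let $\omega_j:=x_js_j/\min_ix_is_i\in[1,\kappa]$, and let $g_j:=\sqrt{\omega_j}\,a_j/s_j$, where $a_j$ is the $j$th column of $A$. Then $H_Q$ is a positive multiple of the matrix in (14).

If $G^{\mathrm T}v\le e$, then $a_j^{\mathrm T}v\le s_j/\sqrt{\omega_j}\le s_j$ for all $j$, so $y+v\in F$. In particular, the value $\nu$ of (4) is finite. For $y^*\in F^*$, the vector $(y^*-y)/\sqrt\kappa$ is feasible for (4). Hence $\nu\ge\operatorname{gap}(y)/\sqrt\kappa$.

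Take $Q$ from Theorem 3.5. Using (5), set

$$\Delta y:=\frac{v_Q}{\sqrt{f_Q(v_Q)}}=\frac{H_Q^{-1}b}{\sqrt{b^{\mathrm T}H_Q^{-1}b}}.$$

By (13), $G^{\mathrm T}\Delta y\le e$ and $b^{\mathrm T}\Delta y\ge\nu/\sqrt{2m-1}$. When $x=S^{-1}e$, we have $G=AS^{-1}$, and $\Delta y$ is the unit Dikin step. □

**Corollary 4.2.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. From any $y^0\in F^o$, Iteration rAS generates strictly feasible points, and $\operatorname{gap}(y^k)\le\varepsilon\operatorname{gap}(y^0)$ for all*

$$k\ge r^{-1}\sqrt{2m-1}\,\ln(1/\varepsilon).$$

*The same holds if Step 3 moves the fraction $r$ of the way to the boundary of $F$ along $\Delta y$.*

*Proof.* Since $y+\Delta y\in F$, both variants stay in $F^o$, and the second step is at least as long as the first. Each multiplies the gap by at most $1-r/\sqrt{2m-1}$. □

Theorem 3.5 can also be read without reference to interior-point methods.

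**Corollary 4.3.** *Let $B$ be a $p\times n$ matrix of rank $p$, let $h\in\mathbb R^n$, and suppose that*

$$\gamma:=\min_z\max_j\,(B^{\mathrm T}z-h)_j>0 .$$

*Then there is a set $Q$ with $|Q|\le q(p+1,n)$ such that the equations $B_Q^{\mathrm T}z=h_Q$ have a unique ordinary least-squares solution $z_Q$, and*

$$B^{\mathrm T}z_Q-h\le\sqrt{2p+1}\;\gamma\,e .$$

*Proof.* Let $G$ be $B$ with the row $-h^{\mathrm T}$ appended, and let $b$ be the last coordinate vector of $\mathbb R^{p+1}$. Since $\gamma>0$, the vector $h$ is not in the range of $B^{\mathrm T}$, so $G$ has rank $p+1$. The value of (4) is $\nu=1/\gamma$. The points of $\mathcal H$ have the form $v=\nu(z,1)$, with $G^{\mathrm T}v=\nu(B^{\mathrm T}z-h)$. Now apply Theorem 3.5 with $m=p+1$. □

### 4.2 Limits of constraint selection

We first show that the rates above are sharp, whatever the size of the working set.

**Proposition 4.4.** (i) *For all $n\ge m$, there are a problem satisfying Assumptions 1 and 2 and a point $y^0\in F^o$ with the following properties. No unit Dikin step at $y^0$ closes more than $1/\sqrt m$ of the gap. For any sequence of working sets, reducing the gap by a factor $\varepsilon$ with Dikin steps of radius at most $r<1$ takes at least $\frac{1-r}{r}\sqrt m\,\ln(1/\varepsilon)$ steps.*

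(ii) *For all $m\ge2$ and $\kappa\ge1$, there are such a problem with $n=m$, a point $y\in F^o$ and a vector $x>0$ with ratio $\kappa$, for which no feasible step along (14) closes more than $2/\bigl(1+\sqrt{\kappa(m-1)}\bigr)$ of the gap.*

*Proof.* (i) Maximize $e^{\mathrm T}y$ subject to $y_i\le0$ for $i=1,\dots,m$, repeating constraints to reach a total of $n$. Start from $y^0=-e$, where the gap is $m$. Every working set contains a copy of each constraint. So, for a step $\Delta y$ of radius at most $r\le 1$, the numbers $u_i:=\Delta y_i/|y_i|$ satisfy $\|u\|\le r$. At $y^0$, with $r=1$, the gain is at most $\sqrt m$.

For $r<1$, each step changes $\sum_i\ln|y_i|$ by

$$\sum_i\ln(1-u_i)\ge-\frac{\|u\|_1}{1-r}\ge-\frac{r\sqrt m}{1-r}.$$

The inequality of the arithmetic and geometric means now gives

$$\operatorname{gap}(y^k)\ge m\exp\Bigl(-\frac{kr}{(1-r)\sqrt m}\Bigr).$$

(ii) Take $A=I$, $c=0$, $y=-e$, $x=(1,\kappa,\dots,\kappa)$ and $b=(1,\beta,\dots,\beta)$, where $\beta:=\sqrt{\kappa/(m-1)}$. The only working set is $\mathbf n$, and (14) gives $\Delta y^{\mathrm a}=(1,\beta/\kappa,\dots,\beta/\kappa)$. Since $\beta\le\kappa$, the longest feasible step has length one. It gains $2$, while the gap is $1+\sqrt{\kappa(m-1)}$. □

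The selection rule of [WNTO12] requires $Q$ to contain the nearest constraints, once their slacks fall below a fixed threshold. No rule of that kind has a guarantee like Theorem 4.1.

**Proposition 4.5.** *There is a problem with $m=2$ and $n=3$ that has, for every $\eta\in(0,1/2)$, a point with the following property. Two slacks equal $\eta$, and if $Q$ contains those two constraints, then no feasible step along the direction of Step 2 of Iteration rAS closes more than $2\eta$ of the gap.*

*Proof.* Maximize $y_1+y_2$ subject to $-y_1\le0$, $y_2\le0$ and $y_1\le1$. At $y=(\eta,-\eta)$, the gap is $1$ and the slacks are $\eta$, $\eta$ and $1-\eta$. If $\{1,2\}\subseteq Q$, the normal matrix is diagonal and its first entry is at least its second. Every step along the direction therefore has $\Delta y_1\le\Delta y_2$, and feasibility requires $\Delta y_2\le\eta$. □

In this example, the unit Dikin step for $Q=\{2,3\}$ is feasible and closes at least $1/\sqrt2$ of the gap. It is necessary to *drop* one of the nearest constraints.

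Finally, Rule 2.1 starts from a solution of (4), which for $G=AS^{-1}$ amounts to a solution of the dual problem in (1). An expense of this kind cannot be avoided by a rule that is to work at every point.

**Proposition 4.6.** *Suppose that a procedure returns, at every strictly feasible point of every problem satisfying Assumptions 1 and 2, a feasible step that closes at least a fraction $\varphi(m)>0$ of the gap. Then, for any $p\times k$ matrix $B$ of rank $p$, one call to the procedure finds $u$ with $B^{\mathrm T}u>0$ or shows that none exists.*

*Proof.* With $m=p+1$, maximize $t$ subject to $te-B^{\mathrm T}u\le e$ and $t\le2/\varphi(m)$. Call the procedure at $(u,t)=(0,0)$. If $B^{\mathrm T}u>0$ is solvable, the gap is $2/\varphi(m)$. The new point then has $t\ge2$, and so $B^{\mathrm T}u\ge e$. If the system is not solvable, every feasible point has $t\le1$. □

## 5 Conclusions

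Under Assumptions 1 and 2, we have determined, to within a factor $\sqrt2$, the fraction of the gap that a reduced unit Dikin step can be guaranteed to close. It is of order $1/\sqrt m$, independently of the number of constraints, of degeneracy, and of the position of the iterate. It is attained with $\mathcal O(m\log 2n)$ constraints, and also with $\mathcal O(m^3)$ constraints however large $n$ is. Discarding constraints can therefore do the work usually assigned to centering or to reweighting, provided that the nearest constraints may be among those discarded.

Three questions remain open.

- Do $\mathcal O(m)$ constraints suffice in Theorem 4.1?
- Can long steps with well-chosen working sets beat $\sqrt m\log(1/\varepsilon)$ over a whole run? For long steps, Proposition 4.4 limits only a single iteration.
- Can a comparable working set be found cheaply along a suitable trajectory? Proposition 4.6 concerns arbitrary points and does not exclude this.

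## A Proof of Lemma 3.4

Scheme (i) keeps a basis ordered by age. Its loss is exponential in $m^2$, but does not depend on the number of inputs or on their conditioning. It is in the spirit of Chan's constant-space streaming algorithms in fixed dimension [Cha06]; compare [WY22], where the loss is much smaller but depends on $n$ and on a condition number. Scheme (ii) combines the merge-and-reduce technique of [BS80] with the greedy deletion of [dHM07, AB13].

**Scheme (i).** The scheme keeps a list $i_1,\dots,i_d$, in order of arrival, whose vectors are linearly independent. A new index is appended to the list. If this creates a dependence $\sum_l\mu_lg_{i_l}=0$, which is then unique up to scale, the scheme deletes a position $p$ that maximizes $|\mu_p|\,2^{mp}$. Later entries move down by one position. Since $\mu_p\ne0$, the list is again independent, and so it has at most $m$ entries.

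Let $K_l:=2^{(m+1)l}$. Define the *cost* of a vector $g$, relative to a list, as

$$\min\Bigl\{\sum_lK_l|\alpha_l|\ \Big|\ g=\sum_l\alpha_lg_{i_l}\Bigr\}.$$

Cost is subadditive and absolutely homogeneous. Appending an index increases no cost, and the appended vector has cost at most $K_{m+1}$.

We claim that a deletion increases no cost either. It suffices to check that the vector formerly in position $l$ has new cost at most $K_l$. This is clear for $l\ne p$. For the deleted vector, we have

$$g_{i_p}=-\sum_{l\ne p}\frac{\mu_l}{\mu_p}\,g_{i_l},\qquad\Bigl|\frac{\mu_l}{\mu_p}\Bigr|\le2^{m(p-l)}.$$

Its new cost is therefore at most

$$\sum_{l<p}2^{m(p-l)}K_l+\sum_{l=p+1}^{m+1}2^{m(p-l)}K_{l-1}
=2^{mp}\Bigl(\sum_{l=1}^{p-1}2^l+\sum_{l=p+1}^{m+1}2^{\,l-m-1}\Bigr)\le2^{mp}\bigl((2^p-2)+2\bigr)=K_p.$$

Thus every vector received has cost at most $K_{m+1}$ at all later times. It is then a combination of the retained vectors with

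$$\|\alpha\|\le\|\alpha\|_1\le K_{m+1}/K_1=2^{m(m+1)},$$

which gives $\Gamma=4^{m(m+1)}$.

**Scheme (ii).** The indices received are partitioned into blocks of distinct *levels*. A block $D$ of level $k$ has $2^k$ elements and a retained subset $R\subseteq D$ with

$$|R|\le2m,\qquad\sum_{j\in D}\lambda_R(g_j)\le6^k.\tag{15}$$

A new index forms a block of level $0$, with $R=D$. Whenever two blocks have the same level $k$, they are merged into a block $D$ of level $k+1$, as follows.

Let $T$ be the union of their retained subsets, and let $\tau(T):=\sum_{j\in D}\lambda_T(g_j)$. Then $|T|\le4m$ and $\tau(T)\le2\cdot6^k$. While $|T|>2m$, we delete one index from $T$. To choose it, work in the range of $G_T$, which has some dimension $d\le m$ and contains $g_j$ for every $j\in D$. For $i\in T$, put

$$\sigma_i:=g_i^{\mathrm T}H_T^{-1}g_i\le1,\qquad\eta_i:=g_i^{\mathrm T}H_T^{-1}H_DH_T^{-1}g_i\ge0.$$

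Then

$$\sum_{i\in T}\eta_i=\operatorname{tr}(H_DH_T^{-1})=\tau(T),\qquad\sum_{i\in T}(1-\sigma_i)=|T|-d\ge|T|-m.$$

So some $i$ with $\sigma_i<1$ satisfies $\eta_i/(1-\sigma_i)\le\tau(T)/(|T|-m)$. Deleting this $i$ preserves the range, and the Sherman–Morrison formula gives

$$\tau(T\setminus\{i\})=\tau(T)+\frac{\eta_i}{1-\sigma_i}\le\frac{|T|-m+1}{|T|-m}\,\tau(T).$$

The product of these factors over all the deletions is at most $(3m+1)/(m+1)\le3$. Hence (15) holds at level $k+1$.

Let $R_t$ be the union of the retained subsets after the $t$th index has been processed. Merging only deletes indices, so $R_t\subseteq R_{t-1}\cup\{j_t\}$. All levels are at most $\log_2n$, so $|R_t|\le2m(1+\log_2n)$. Finally, (15) gives $\lambda_{R_t}(g_j)\le6^{\log_2n}\le n^3$ for every index $j$ received. □
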